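# Attrition, Job Lists, and the Optimal Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

A job list is drawn up before anyone knows which jobs will still be open and which sailors will still need one. Holder showed that a strictly complementary solution observes every optimal solution of the current assignment problem, and he bounded the first break point of a parametric model. We extend these results to the assignment problems that remain after attrition.

In the worst case, the optimal partition of one linear program, assumed feasible, decides whether a given assignment can be optimal after the loss of at most $k$ jobs and $l$ sailors. We also replace the bounds on the break points by exact formulas.

Under independent attrition much shorter lists suffice. Suppose that every sailor has a fallback job and can use each eligible job with probability at least $p$. For arbitrary costs and any number of sailors, there are fixed lists of length $O(1/(p\varepsilon^2\delta))$ with the following property. After holding back at most $\varepsilon$ jobs per assignment, an exactly optimal solution makes all but a $\delta$ fraction of its assignments from the lists, both in expectation. If no job is held back, $n$ sailors can require lists of length $\Omega(\sqrt n)$. The same theorem gives $(1-\varepsilon)$-approximate stochastic matching subgraphs of degree $O(1/(p\varepsilon^3))$ in every unweighted graph. We prove that these short lists exist, but give no polynomial algorithm for finding them.

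**Key words:** Assignment Problems, Optimal Partition, Parametric Analysis, Stochastic Matching

## 1 Introduction

An assignment problem often has many optimal solutions, and a planner can use them to offer people a choice. Holder [12] developed this idea for the United States Navy. He showed that one interior-point solution identifies every job that a sailor can receive optimally. He then lengthened the sailor's list with a parametric model, whose first break point he bounded in terms of the competition for jobs.

A list has to remain useful after other sailors and jobs have left the system, so we ask which future optimal solutions can be observed in advance. If only the number of departures is limited, the answer is exact. As long as the parametric model is feasible, its list at parameter $k+1$ consists of precisely the jobs that the sailor can receive optimally after at most $k$ jobs disappear. A second parameter accounts for departing sailors. With no departures, this is Holder's observation theorem for the assignment model.

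Protection against every loss of $k$ jobs can require a list of length $k+1$, which is of little use when a fixed percentage of the jobs disappears. Our main result shows that, for independent departures and with fallback jobs available, the length need not depend on the size of the problem. The concessions are that a small fraction of the jobs is held back and a small fraction of the sailors is assigned off the lists. The costs are arbitrary, and the assignment is exactly optimal for the jobs that are released. The proof works in general graphs, where it improves the best bounds known to us for unweighted stochastic matching.

## 2 Notation, Terminology, and Preliminary Results

We use the terminology of [12] and cite its results by their numbers in the March 2002 version. The *optimal partition* of a linear program separates the variables that are positive in some optimal solution from those that vanish in all of them. A *strictly complementary* solution is positive exactly on the first group, and one exists whenever there is an optimal solution [9].

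**Theorem 1 (Holder [12, Theorem 1])** *Let the feasible region be a polytope with binary extreme points, and let $x^*$ be strictly complementary. If $x^*_e$ is $0$ or $1$, then every binary optimal solution has that value in component $e$. Otherwise both values occur among the binary optimal solutions.*

This holds because the optimal set is the convex hull of the optimal extreme points. For the same reason, if the extreme points are only known to be integer, then

$$x^*_e>0\iff x_e\ge1\ \text{ for some integer optimal solution } x. \tag{1}$$

In a graph, $\Gamma(W)$ denotes the set of neighbors of the vertices in $W$. A matching *covers* the ends of its edges. A matching that is not of maximum size can be enlarged along an augmenting path, and every covered vertex then stays covered [15].

**Theorem 2 (Hall [11])** *A bipartite graph has a matching that covers the side $V_1$ if, and only if, $|\Gamma(W)|\ge|W|$ for all $W\subseteq V_1$.*

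For random attrition we use Brouwer's theorem, that a continuous map of a closed box into itself has a fixed point, and the following inequality.

**Theorem 3 (Efron and Stein [7], Steele [17])** *Let $Z$ be a bounded function of finitely many independent random variables. Let $Z^\kappa$ be its value after variable $\kappa$ is replaced by an independent copy. Then $\operatorname{Var}Z\le\frac12\sum_\kappa \mathbb E(Z-Z^\kappa)^2$.*

## 3 An Assignment Problem with Attrition

Let $S$ be the set of sailors, $J$ the set of jobs, and $\mathcal A$ the set of eligible pairs, with costs $c_{ij}\ge0$. We assume that

$$AS:\quad \min\Big\{\sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\ :\ \sum_j x_{ij}=1\ (i\in S),\quad \sum_i x_{ij}\le1\ (j\in J),\quad x\ge0\Big\}$$

is feasible. Deleting a set $X$ of jobs and a set $Y$ of sailors leaves the problem $AS(X,Y)$. Its optimal value is $z(X,Y)$, which is $\infty$ if it is infeasible.

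The parametric problem $ASP_{ij}(\theta,\phi)$ replaces the right-hand side of sailor $i$ by $\theta$ and that of job $j$ by $\phi$. When $\phi=1$ we write $ASP_i(\theta)$ and denote the optimal value by $f_i(\theta)$. By total unimodularity, integer right-hand sides give integer extreme points, and the convex function $f_i$ is linear between consecutive integers. The sailor constraints in [12] are inequalities. Since surplus jobs can be dropped without increasing the cost, both versions have the same optimal values and the same job lists.

For a positive integer $t$, the *list* $\mathcal L_i(t)$ contains the jobs $j$ for which $x_{ij}$ is positive in a strictly complementary solution of $ASP_i(t)$. The break points of $f_i$ that are at least $1$ are $\theta_i^1<\theta_i^2<\cdots$, where the right end of the domain counts as a break point. Let $G^*$ be the bipartite graph of pairs used by optimal solutions of $AS$, let $\Gamma^*$ denote neighborhoods in $G^*$, and set

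$$K(G^*)=\min\{|\Gamma^*(W)|-|W|:\emptyset\ne W\subseteq S\}.$$

Theorems 4 and 5 of [12] give $K(G^*)+1\le\theta^1_i\le|\Gamma^*(i)|$, along with a lower bound that counts the sailor's free choices. Volgenant [18] later generated the lists more efficiently with shortest paths.

The closest result on worst-case attrition is that of Bilò et al. [4]. They show that $k$ arcs entering each vertex suffice to preserve cheapest systems of $k$ disjoint paths from one source. Their result concerns one optimal solution per target, whereas Theorem 4 below describes all optimal solutions and allows losses on both sides. The exchange arguments that we use are in the tradition of Shapley [16] and of Granot and Veinott [10].

For random attrition, we give each sailor $i$ a fallback job that is always available at cost $c_{i0}$, like the general-purpose jobs in [12]. With $w_{ij}=c_{i0}-c_{ij}$, optimal assignments correspond to maximum-weight matchings, and uncovered sailors take their fallback jobs.

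Our argument does not use bipartiteness, so we state the model for any simple graph $G=(V,E)$ with real edge weights $w$. The vertices of a set $S\subseteq V$ receive lists, and $J=\Gamma(S)$. These two sets may overlap. In a *scenario* $\omega$, vertex $v$ is *present* with probability $a_v$ and edge $e$ is *acceptable* with probability $r_e$, all independently. For the Navy, these events say that a sailor calls, that a job is open, and that the sailor agrees to the job. The graph $G_\omega$ consists of the present vertices and the acceptable edges between them. We assume that

$$a_j\,r_{ij}\ge p>0\qquad\text{for all } i\in S \text{ and } j\in\Gamma(i). \tag{2}$$

In the bipartite case, (2) does not restrict the probability that a sailor calls.

The *stochastic matching* problem of Blum et al. [5] asks for a subgraph of small degree that nearly preserves the expected size of a maximum matching. When only edges fail, Behnezhad, Derakhshan, and Hajiaghayi [3] obtained the factor $1-\varepsilon$ with a degree depending only on $\varepsilon$ and $p$, and [2] extends this to arbitrary weights. Azarmehr et al. [1] made the unweighted degree polynomial in $1/p$, with an exponent that depends on $\varepsilon$. Constant factors under vertex failures appear in [8].

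We take from [3] and [6] the idea that the uncovered vertices should behave almost independently. We obtain this property in a different way, and for an exactly optimal matching.

## 4 Solution Techniques

We begin with the worst case. The next result shows that one optimal partition answers a question about all of the problems $AS(X,Y)$ at once.

**Theorem 4** *Let $(i,j)\in\mathcal A$, let $k,l\ge0$ be integers, and assume that $ASP_{ij}(k+1,l+1)$ is feasible. Let $x^*$ be a strictly complementary solution of this problem. Then $x^*_{ij}>0$ if, and only if, some optimal assignment for some $AS(X,Y)$ with $|X|\le k$ and $|Y|\le l$ gives job $j$ to sailor $i$.*

**Proof:** Write $e=(i,j)$. By (1), we may work with integer solutions.

Suppose that $x$ is optimal for the parametric problem and $x_e\ge1$. Let $X$ contain the other jobs of sailor $i$, and let $Y$ contain the other sailors in job $j$. Then $|X|\le k$ and $|Y|\le l$. Let $y$ be the part of $x$ on the pairs that involve $i$ or $j$, less one unit on $e$. The vector $x-y$ is feasible for $AS(X,Y)$ and uses $e$. Adding $y$ to any feasible solution of $AS(X,Y)$ gives a feasible solution of the parametric problem. Hence $x-y$ is optimal for $AS(X,Y)$.

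Conversely, let $x'$ be optimal for $AS(X,Y)$ with $x'_e=1$, and extend it by zeros. Let $x$ be optimal for the parametric problem. We may assume that $x_e=0$. Add a vertex $o$, and view each solution as a flow from the sailors through the jobs to $o$. The flow from a job to $o$ is its *load*.

Form the directed multigraph $D$ of the flow $x'-x$, in which a negative value is represented by reversed arcs. In $D$, out-degree minus in-degree is

$$-k\ \text{ at } i,\qquad -1\ \text{ at each sailor of } Y,\qquad k+|Y|\ \text{ at } o,\qquad 0\ \text{ elsewhere}. \tag{3}$$

Obtain $D'$ from $D$ by deleting the arcs from $o$ to $X\cup\{j\}$, and by adding the arc $(j,o)$ if the load of $j$ in $x$ is at most $l$. At most $k$ of the deleted arcs end in $X$.

Let $R$ be the set of vertices reachable from $j$ in $D'$, and suppose that $i\notin R$. Then $e$ enters $R$, and every arc of $D$ that leaves $R$ is a deleted arc.

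- If $o\in R$, at most $k$ arcs of $D$ leave $R$, so the net outflow of $R$ is at most $k-1$. By (3) it is at least $k$.
- If $o\notin R$, no arc of $D$ leaves $R$, and $j$ has load $l+1$ in $x$. Hence $e$ and $l$ copies of $(o,j)$ enter $R$, so the net outflow is at most $-l-1$. By (3) it is at least $-l$.

Both cases are impossible, so $e$ lies on a simple cycle of $D'$. Let $d$ be the signed incidence vector of this cycle on $\mathcal A$.

The vectors $x+d$ and $x'-d$ lie between $x$ and $x'$ componentwise, and they have the same sailor sums as $x$ and $x'$, respectively. The new loads of a job other than $j$ lie between its two old loads, so they are at most $1$. Loads on $X$ do not change, because $D'$ has no arc between $X$ and $o$. The load of $j$ changes only if the cycle uses $(j,o)$, and then it is at most $l+1$ in $x+d$ and is $0$ in $x'-d$.

Thus both vectors are feasible for their respective problems. Optimality of $x$ and $x'$ gives $c^Td=0$. So $x+d$ is optimal and uses $e$. ■

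For $l=0$ the parametric problem does not depend on $j$. Hence, when $ASP_i(k+1)$ is feasible, $\mathcal L_i(k+1)$ is exactly the set of jobs that sailor $i$ can receive optimally after at most $k$ jobs are lost. In particular, $\mathcal L_i(1)\subseteq\mathcal L_i(2)\subseteq\cdots$ over the feasible range. A job never leaves the list as $\theta$ grows, so the situation offered as motivation for Algorithm 2(b) of [12] cannot occur.

The break points have a similar description. Whenever $z(X,\{i\})<\infty$, let

$$\Delta_i(X)=z(X,\emptyset)-z(X,\{i\})$$

be the marginal cost of sailor $i$ after the jobs in $X$ are lost.

**Theorem 5** *If $t\ge1$ is an integer and $f_i(t-1)<\infty$, then*

$$f_i(t)-f_i(t-1)=\max\{\Delta_i(X):|X|\le t-1,\ z(X,\{i\})<\infty\}. \tag{4}$$

*Moreover,*

$$\theta_i^1=1+\min\{|\Gamma^*(W)|-|W|:i\in W\subseteq S\}, \tag{5}$$

*and consequently $\min_i\theta^1_i=K(G^*)+1$.*

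**Proof:** Let $X$ be the set of jobs held by $i$ in an integer optimal solution of $ASP_i(t-1)$, and put $c(X)=\sum_{j\in X}c_{ij}$. Then $f_i(t-1)=c(X)+z(X,\{i\})$ and $f_i(t)\le c(X)+z(X,\emptyset)$. This proves "$\le$" in (4).

For the other inequality we may assume that $f_i(t)<\infty$. Take any $X$ allowed in (4), and let $x$ and $x'$ be integer optimal solutions of $ASP_i(t)$ and $AS(X,\{i\})$. Their symmetric difference contains $t$ maximal alternating paths that start at $i$ and are otherwise disjoint. Each ends at a job not used by $x'$. A job of $X$ can only be the last vertex of such a path, so one of the paths avoids $X$. Exchanging along it makes $x$ feasible for $ASP_i(t-1)$ and $x'$ feasible for $AS(X,\emptyset)$. Hence

$$f_i(t-1)+z(X,\emptyset)\le f_i(t)+z(X,\{i\}),$$

which completes the proof of (4).

Now let $t$ be the right-hand side of (5). Applying Theorem 2 with copies of $i$ shows that $t$ is the largest number of jobs that $i$ can hold in $G^*$ while every other sailor is matched in $G^*$.

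Take an optimal dual solution of $ASP_i(1/2)$. Since $f_i$ is linear on $[0,1]$, this solution is optimal on the whole interval. So every edge of $G^*$ has zero reduced cost, and an optimal assignment covers every job with a nonzero dual variable. Augment such an assignment inside $G^*$ until $i$ holds $t$ jobs. Covered jobs stay covered, so the result is complementary to the same dual solution. Thus $f_i$ is linear on $[0,t]$, and $\theta_i^1\ge t$.

Finally, let $s=\theta_i^1$, and let $x^0$ and $x^s$ be integer optimal solutions at $\theta=0$ and $\theta=s$. Since $f_i$ is linear on $[0,s]$, the vector $(1-1/s)x^0+(1/s)x^s$ is optimal for $AS$. Hence $x^s$ uses only edges of $G^*$, and $s\le t$. ■

By (4), $\theta_i^s$ is the least number of jobs whose loss raises the marginal cost of sailor $i$ above the $s$th distinct slope of $f_i$. Equation (5) turns Theorem 5 of [12] into an equality for the most constrained sailor. The choice $W=\{i\}$ gives the upper bound in Theorem 4 of [12].

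If distinct sets of pairs have distinct costs, then $\mathcal L_i(k+1)$ has exactly $k+1$ jobs, and by Theorem 4 each is needed after some loss of at most $k$ jobs. Independent attrition behaves very differently.

**Theorem 6** *Consider the random model of Section 3 with arbitrary real weights, and assume (2). Let $0<\varepsilon,\delta\le1$ and $L=\lceil 5000/(p\varepsilon^2\delta)\rceil$. There are lists $\mathcal L_i\subseteq\Gamma(i)$, for $i\in S$, that have length at most $2L$ and do not depend on the scenario, and for which the following holds. A randomized rule selects in each scenario a set $X\subseteq J$ and a maximum-weight matching $M$ of $G_\omega-X$ such that*

$$\mathbb E|X|\le\varepsilon\,\mathbb E|M|\qquad\text{and}\qquad \mathbb E\,\big|\{i\in S: M \text{ matches } i \text{ to a vertex outside }\mathcal L_i\}\big|\le\delta\,\mathbb E|M| .$$

The idea is to attach prices to the jobs so that each job is occasionally left vacant. A sailor in an optimal solution does at least as well as any acceptable vacant job. So it is enough to show that a vacancy is likely among the sailor's best few jobs.

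We first remove ties. Perturb $w$ to $\tilde w$ so that distinct edge sets have distinct weights and every strict inequality between the $w$-weights of two edge sets is preserved. Adding $\tau2^{-s}$ to the $s$th edge does this for small $\tau>0$. Let $g>0$ be the least difference between the $\tilde w$-weights of distinct edge sets, and put

$$\eta=g/(4|V|)\qquad\text{and}\qquad \Pi=1+\max_e|\tilde w_e|.$$

A *price vector* is a point $\pi\in[0,\Pi]^J$, with $\pi_v=0$ for $v\notin J$. Each vertex also receives an independent variable $\xi_v$, uniform on $[0,1]$. The *merit* and the *net weight* of an edge $ij$ are

$$m_{ij}=\tilde w_{ij}-\pi_i-\pi_j\qquad\text{and}\qquad m_{ij}-\eta(\xi_i+\xi_j).$$

Let $M$ be the matching of greatest net weight in $G_\omega$, and put $\nu=\mathbb E|M|$. Matchings that cover different vertex sets tie with probability zero, and $\tilde w$ separates those that cover the same set. So $M$ is almost surely unique, and we ignore the exceptional outcomes.

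A vertex is *vacant* if it is present and not covered by $M$. Let $U_v$ indicate that $v$ is vacant, and put $u_v=\mathbb EU_v$. We group the random data into independent *coordinates*: one for each vertex $v$, holding its presence and $\xi_v$, and one for each edge, holding its acceptability. Let $U^\kappa$ be the vacancy vector after coordinate $\kappa$ is redrawn, and define the *influence* on $v$ by

$$I_v=\sum_\kappa \Pr(U_v\ne U_v^\kappa).$$

Redrawing one coordinate may change every edge of $M$, but the next lemma shows that it barely changes the vacancies.

**Lemma 1** *The following hold for every price vector.*

*(a) Changing the coordinates of one vertex and of any edges at that vertex changes at most two entries of $U$.*

*(b) For all real numbers $b_v$, we have $\operatorname{Var}\big(\sum_v b_vU_v\big)\le\sum_v b_v^2I_v$.*

*(c) For every $P\subseteq V$, we have $\sum_{v\in P}I_v\le12\nu+2\sum_{v\in P}u_v$.*

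**Proof:** Let $v$ be the vertex in (a), and let $M$ and $M'$ be the matchings before and after the change. A component of $M\triangle M'$ that avoids $v$ has the same data in both outcomes. Exchanging along it is feasible for both matchings and changes their net weights by opposite amounts, which contradicts unique optimality. So $M\triangle M'$ is empty or is a single path or cycle through $v$.

Coverage changes only at the ends of a path. If the presence of $v$ changes, then either $M=M'$ or $v$ is one of these ends. This proves (a).

By (a) and the Cauchy–Schwarz inequality,

$$\Big(\sum_v b_v(U_v-U_v^\kappa)\Big)^2\le2\sum_v b_v^2\,|U_v-U_v^\kappa|.$$

Theorem 3 now gives (b).

For (c), redrawing an edge $e$ changes nothing unless $e\in M\cup M'$, an event of probability at most $2\Pr(e\in M)$. Since at most two entries change, the edges contribute at most $4\nu$ to $\sum_v I_v$. In the same way, the outcomes in which a redrawn vertex is covered by $M$ or $M'$ contribute at most $8\nu$.

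If the redrawn vertex $v$ is covered by neither matching, then $M=M'$ and only $U_v$ can change. Such a change requires $v$ to be vacant in one of the two outcomes, which has probability at most $2u_v$. ■

Lemma 1 limits the total influence, but a few jobs might receive most of it. We therefore choose prices that leave those jobs vacant more often. Finding prices through a fixed point is classical, see [14] for example.

**Lemma 2** *Let $\gamma=\varepsilon/17$. There is a price vector such that*

$$u_j\ge\gamma(a_j+I_j)\qquad\text{for all } j\in J, \tag{6}$$

*and such that the set $P=\{j:\pi_j>0\}$ satisfies $\sum_{j\in P}u_j\le\varepsilon\nu$ and $|P|\le3\nu/p$.*

**Proof:** A uniquely optimal matching stays optimal under a small change of prices. By dominated convergence, $u_j$ and $I_j$ are therefore continuous in $\pi$. Apply Brouwer's theorem to the map that replaces each $\pi_j$ by the point of $[0,\Pi]$ nearest to

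$$\pi_j+\gamma(a_j+I_j)-u_j,$$

and let $\pi$ be a fixed point.

If $\pi_j=\Pi$, then every edge at $j$ has negative net weight, so $j$ is never covered. Then $u_j=a_j$ and $I_j\le2a_j$. Since $3\gamma<1$ and $a_j>0$, the map would decrease $\pi_j$. Hence $\pi_j<\Pi$ for all $j$. It follows that (6) holds, with equality for $j\in P$.

Put $u(P)=\sum_{j\in P}u_j$. A present vertex is either covered or vacant, so $\sum_{j\in P}a_j\le2\nu+u(P)$. Summing the equalities over $P$ and using Lemma 1(c) gives

$$u(P)\le\gamma\big(14\nu+3u(P)\big).$$

As $1-3\gamma\ge14/17$, we obtain $u(P)\le17\gamma\nu=\varepsilon\nu$. Finally, (2) gives $p|P|\le\sum_{j\in P}a_j\le3\nu$. ■

The lists and the rule are formed as follows.

**Procedure 1**

Step 1: Fix the prices from Lemma 2.

Step 2: If $i\in S$ has at most $L$ neighbors, set $\mathcal L_i=\Gamma(i)$.

Step 3: Otherwise, let $A_i$ contain $L$ neighbors of greatest merit, let $\lambda_i=\min_{j\in A_i}m_{ij}$, and let

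$$F_i=\{j\in\Gamma(i)\setminus A_i:m_{ij}\ge\lambda_i-2\eta\}.$$

If $|F_i|\le L$, set $\mathcal L_i=A_i\cup F_i$. If not, call $i$ *crowded* and set $\mathcal L_i=A_i$.

Step 4: Given a scenario, draw $\xi$, find $M$, and let $X$ be the set of vacant vertices in $P$.

**Proof of Theorem 6:** The lists have length at most $2L$, and Lemma 2 gives $\mathbb E|X|\le\varepsilon\nu$.

We first check optimality. Let $M'$ be any matching of $G_\omega-X$. The matching $M$ covers every positively priced vertex of this graph, so it pays at least as much in prices as $M'$. Comparing net weights gives

$$\tilde w(M)-\tilde w(M')\ge-\eta|V|>-g.$$

By the definition of $g$, we have $\tilde w(M)\ge\tilde w(M')$, and therefore $w(M)\ge w(M')$.

We next bound the number $h$ of crowded vertices. We use the fact that ties among generic values contain no cycle, an idea also found in [13]. Consider the edges of $G$ that can be written as $ij$ with $i$ crowded and $j\in F_i$, and fix one such representation for each. There are at least $hL/2$ of these edges.

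Place them in a bipartite multigraph whose left nodes are the crowded vertices. Its right nodes are the vertices of $P$, together with one node that represents all vertices of price zero. Each of these edges satisfies

$$0\le(\lambda_i+\pi_i)+\pi_j-\tilde w_{ij}\le2\eta.$$

In an alternating sum around a cycle, including a cycle of length two, the terms $\lambda_i+\pi_i$ and $\pi_j$ cancel. A cycle would thus give two distinct edge sets whose $\tilde w$-weights differ by at most $2\eta|V|<g$. So the multigraph is a forest, and $hL/2\le h+|P|$. Since $L\ge4$,

$$h\le\frac{4|P|}{L}\le\frac{12\nu}{pL}. \tag{7}$$

It remains to consider a vertex $i\in S$ that has more than $L$ neighbors and is not crowded. Its unlisted edges have merit below $\lambda_i-2\eta$, and every edge of $M$ has nonnegative merit. So $i$ can be matched off its list only if $\lambda_i>2\eta$, which we now assume.

Let $\mathcal E_i$ be the event that $i$ is present and has an acceptable edge to a vacant vertex of $A_i$. Such an edge has net weight at least $\lambda_i-2\eta>0$. On $\mathcal E_i$, optimality forces $M$ to cover $i$ by an edge whose net weight is at least as large. That edge has merit at least $\lambda_i-2\eta$, so $i$ is matched within $\mathcal L_i$.

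To estimate the probability of $\mathcal E_i$, let $U'$ be the vacancy vector after the coordinates of $i$ and of all edges at $i$ are redrawn. It has the same distribution as $U$, and it is independent of the original values of those coordinates. Let $R_{ij}$ indicate that $ij$ is acceptable in the original scenario, and set

$$Z=\sum_{j\in A_i}R_{ij}U'_j .$$

By Lemma 1(a), $\mathcal E_i$ occurs whenever $i$ is present and $Z\ge3$. Also, $Z$ is independent of the presence of $i$.

By (6) and (2), the mean $\mu=\sum_{j\in A_i}r_{ij}u_j$ of $Z$ satisfies $\mu\ge\gamma pL\ge4$. Conditioning on $U'$ and then using Lemma 1(b) and (6), we find that

$$\operatorname{Var}Z=\sum_{j\in A_i}r_{ij}(1-r_{ij})u_j+\operatorname{Var}\Big(\sum_{j\in A_i}r_{ij}U'_j\Big)\le\mu+\sum_{j\in A_i}r_{ij}I_j\le\Big(1+\frac1\gamma\Big)\mu .$$

Chebyshev's inequality gives

$$\Pr(Z\le2)\le\frac{4\operatorname{Var}Z}{\mu^2}\le\frac{4(1+\gamma)}{\gamma^2pL}\le\beta,\qquad\text{where }\ \beta=\frac{1224}{\varepsilon^2pL}<\frac12 .$$

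Thus $i$ is covered with probability at least $a_i/2$. It is matched off its list with probability at most $a_i\beta\le2\beta\Pr(i\text{ is covered})$.

The expected number of covered vertices is $2\nu$. Summing over $i$ and adding (7), we conclude that the expected number of vertices matched off their lists is at most

$$4\beta\nu+\frac{12\nu}{pL}\le\frac{4908\,\nu}{\varepsilon^2pL}\le\delta\nu .\qquad ■$$

In the Navy model, $X$ consists only of jobs, and $\mathbb E|M|$ is at most the expected number of callers. Removing matched pairs from an optimal assignment leaves an optimal assignment of the rest. So, once the exceptional sailors are assigned, the remaining problem has an optimal solution that uses only listed jobs and fallback jobs.

If only the objective value matters, nothing has to be held back.

**Corollary 1** *Let $G$ be any graph with weights in $[1,W]$, and assume (2) with $S=V$. For $0<\varepsilon\le1$, there is a subgraph $H$ of maximum degree $O(W^3/(p\varepsilon^3))$ such that*

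$$\mathbb E\operatorname{opt}(H_\omega)\ge(1-\varepsilon)\,\mathbb E\operatorname{opt}(G_\omega),$$

*where $\operatorname{opt}$ denotes the maximum weight of a matching.*

**Proof:** Apply Theorem 6 with both parameters equal to $\varepsilon/(2W)$. Let $H$ contain the edges $ij$ with $j\in\mathcal L_i$ and $i\in\mathcal L_j$. Deleting a vertex lowers the optimum by at most $W$, so

$$\operatorname{opt}(H_\omega)\ge w(M\cap H)\ge\operatorname{opt}(G_\omega)-W|X|-W|M\setminus H|.$$

The expected loss is at most $\varepsilon\,\mathbb E|M|\le\varepsilon\,\mathbb E\operatorname{opt}(G_\omega)$. ■

For $W=1$ this improves the degree bounds of [1] and [3], because it is linear in $1/p$ and polynomial in $1/\varepsilon$. It also allows vertices to fail. Unlike those papers, we do not give an efficient construction, and unlike [2], our weighted bound depends on $W$.

The factor $1/p$ is necessary. A single sailor with many equally good jobs, each open with probability $p$, finds an open job on a list of length $L$ with probability at most $pL$. Our last result shows that holding back jobs is essential in Theorem 6, as is a polynomial dependence on $1/\varepsilon$.

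**Theorem 7** *There is a constant $c>0$ and, for each $n$, an instance with $n$ sailors and $p=1/2$ that has the following property. Let $0\le\varepsilon\le1/8$, and fix lists of length at most $L$, where $L\ge1$. Suppose that a rule holds back at most $\varepsilon n$ jobs in expectation, and that the resulting optimal assignment gives an unlisted job to at most $n/8$ sailors in expectation. Then*

$$L\ge c\,\Big(\frac1n+\varepsilon\ln\frac e\varepsilon\Big)^{-1/2}.$$

*In particular, $L\ge c\sqrt n$ if $\varepsilon=0$.*

**Proof:** By decreasing $c$, we may assume that $n\ge16$. Sailors $1,\dots,n$ always call, jobs $1,\dots,4n$ are open with probability $1/2$, and all pairs are acceptable. Set

$$c_{ij}=(n+1-i)\,j\qquad\text{and}\qquad c_{i0}=(n+1-i)(4n+1).$$

If at least $n$ jobs are released, the rearrangement inequality shows that the unique optimal assignment gives sailor $i$ the $i$th released job.

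For a binary string, let $T_i$ be the position of its $i$th one. Let $\mathcal G$ be the set of strings of length $4n$ that have at least $n$ ones and satisfy $T_i\in\mathcal L_i$ for at least $n/2$ sailors.

By the inequalities of Markov and Chebyshev, each of the following has probability at most $1/4$: more than $4\varepsilon n$ jobs are held back, more than $n/2$ sailors receive unlisted jobs, and fewer than $3n/2$ jobs are open. So the uniformly random string of open jobs is within Hamming distance $4\varepsilon n$ of $\mathcal G$ with probability at least $1/4$. Bounding the size of a Hamming ball gives

$$\Pr(\mathcal G)\,(e/\varepsilon)^{4\varepsilon n}\ge1/4, \tag{8}$$

where the second factor is $1$ if $\varepsilon=0$.

Extend the random string to an infinite one. The gaps between consecutive ones are independent geometric variables. By the local limit theorem, a sum of $b$ gaps takes any given value with probability at most $C/\sqrt b$, for an absolute constant $C\ge1$.

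Put $b=\lceil(8CL)^2\rceil$. If $b>n/8$, then $L=\Omega(\sqrt n)$ and we are done. Otherwise, for $i>b$,

$$\Pr(T_i\in\mathcal L_i\mid T_1,\dots,T_{i-b})\le1/8 .$$

Let $Q_s$ count the indices $i\in(b,n]$ with $i\equiv s\pmod b$ and $T_i\in\mathcal L_i$, and let $Q=Q_1+\dots+Q_b$. Successive conditioning gives

$$\mathbb E\exp(Q_s)\le\big(1+(e-1)/8\big)^{n/b}\le\exp\big(n/(4b)\big).$$

By convexity, the same bound holds for $\mathbb E\exp(Q/b)$. On $\mathcal G$ we have $Q\ge3n/8$, so $\Pr(\mathcal G)\le\exp(-n/(8b))$. Combining this with (8) gives

$$\frac{n}{8b}\le\ln4+4\varepsilon n\ln\frac e\varepsilon,$$

and the result follows because $b=O(L^2)$. ■

## 5 Conclusions

Theorems 4 and 5 show that the parametric model describes worst-case attrition exactly. Over its feasible range, its optimal partitions identify the assignments that can become optimal, and its slopes are the largest marginal costs that can arise. Theorem 6 shows that under independent attrition, lists whose length does not depend on the size of the problem contain nearly all of an optimal assignment, provided that a small fraction of the jobs is held back. Theorem 7 shows that this proviso cannot be removed.

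Two questions remain. For fixed $p\le1/2$ and $\delta\le1/8$, the best list length lies between roughly $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$, and we do not know the correct exponent. Also, the prices in Lemma 2 come from a fixed point, and we have not shown how to compute them in polynomial time.
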